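\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\clustering}{\mathbb{S}}
\newcommand{\target}{\mathbb{S}^\star}

\title{\bf A Short Proof of Exact Recovery for\\
Sub-Cluster Component Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sub-Cluster Component algorithm (SCC) of Monath et al.\ builds a hierarchy
by merging nearest neighbors under a rising threshold. Its main guarantee is
that, with average linkage and doubling thresholds, some round equals the
target partition of any $\delta$-separable dataset, provided $\delta\ge6$ for a
metric or $\delta\ge30$ for squared Euclidean distance. We give one short proof
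of both cases, using only the triangle inequality and the rule for advancing
the threshold. The proof lowers $30$ to $12+8\sqrt2\approx23.31$, and a
three-point example shows that this constant and the constant $6$ are optimal.
We also show that the accompanying two-approximation claim for DP-Means is
false at the penalty used in its published proof, and we prove a corrected
version without linear programming.
\end{abstract}

\section{Introduction}

Hierarchical agglomerative clustering (HAC) joins one pair of clusters at a
time, which makes it hard to run on very large datasets. Round-based methods
perform many merges at once \cite{affinity,scc,parhac}. The danger is that a
single round may join two true clusters before either has been fully assembled.

Monath et al.\ \cite{scc} control this danger with a threshold that rises only
when no merge is available. Their main theorem \cite[\S3.1]{scc} says that the
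resulting algorithm, SCC, passes through the target partition whenever the data
are sufficiently separated. Their proof bounds linkages by averaging two
relaxed triangle inequalities, locates a threshold between the two bounds, and
follows the rounds that use it.

We instead inspect a single moment of the run: the first time that the
threshold reaches our lower bound on cross-cluster dissimilarities. No mistake
can have been made yet. The current clusters also survived a threshold half as
large, so no two of them can belong together. Our contributions are as follows.

\medskip
\noindent\textbf{Exact Recovery (\S\ref{sec:recovery})}
\begin{itemize}
\item A short, self-contained proof of the recovery theorem, treating metrics
and squared distances together (Theorem~\ref{thm:main}).
\item The optimal separation constant in both cases
(Proposition~\ref{prop:sharp}).
\end{itemize}

\noindent\textbf{Consequences for DP-Means (\S\ref{sec:dp})}
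\begin{itemize}
\item A counterexample to the approximation guarantee that \cite{scc} derives
from recovery (Proposition~\ref{prop:counter}), and a direct proof of that
guarantee for an explicit range of penalties (Theorem~\ref{thm:dp}).
\end{itemize}

\section{Sub-Cluster Component Algorithm}

We fix notation and then recall the algorithm of \cite{scc}.

\subsection{Definitions}

The dataset $X$ consists of $N$ points in a space with metric $\rho$. The
\emph{dissimilarity} of two points is $w(x,y)=\rho(x,y)^p$, where
$p\in\{1,2\}$. Thus $p=1$ is the case of an arbitrary metric, and $p=2$ with
Euclidean $\rho$ is the $\ell_2^2$ case. A \emph{flat clustering} is a
partition of $X$ into nonempty sets, called clusters.

\begin{definition}[Average linkage]
For disjoint nonempty $A,B\subseteq X$,
\[
d(A,B)=\frac{1}{|A||B|}\sum_{x\in A}\sum_{y\in B}w(x,y).
\]
\end{definition}

\subsection{Rounds and Thresholds}

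\begin{definition}[Round]
In a round at threshold $\tau$, each current cluster selects a nearest other
cluster under $d$, with ties broken arbitrarily. It draws an edge to that
cluster if their linkage is at most $\tau$. Each connected component of the
resulting undirected graph is then merged into one cluster.
\end{definition}

SCC starts from the singletons and takes the thresholds
$\tau_0<\dots<\tau_L$ in order.\footnote{The loop test in
\cite[Algorithm 1]{scc}, read literally, leaves the last listed threshold
unused. Here $\tau_L$ always denotes the last threshold that is used.}
It repeats rounds at each threshold until a round changes nothing, and we then
call that threshold \emph{exhausted}. This must happen, since every other round
reduces the number of clusters. The output is the list of all partitions
visited, including the first.

If $d(A,B)\le\tau$ for two current clusters, then $A$ draws an edge. Hence
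\begin{equation}\label{eq:stop}
\text{when $\tau$ is exhausted, any two current clusters have linkage
greater than $\tau$.}
\end{equation}

\section{Analysis}

We first prove the recovery theorem and show that its constants cannot be
lowered. We then examine what recovery implies for DP-Means.

\subsection{Recovering the Target Clustering}\label{sec:recovery}

The separation condition compares the spacing of the cluster centers with the
largest cluster radius. As in \cite[Appendix A.1]{scc}, both are measured in
the dissimilarity that the algorithm uses.

\begin{assumption}[$\delta$-Separability \cite{ksb,scc}]\label{asm:sep}
The target clustering $\target=\{C_1,\dots,C_k\}$ has centers $c_1,\dots,c_k$
in the ambient space such that $w(c_a,c_b)\ge\delta R$ for $a\ne b$, where
$R=\max_a\max_{x\in C_a}w(x,c_a)$.
\end{assumption}

Put $\gamma_p=(2+2\cdot2^{1/p})^p$, so that $\gamma_1=6$ and
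$\gamma_2=12+8\sqrt2<30$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm:sep} hold with $\delta\ge\gamma_p$. Run SCC with
average linkage and thresholds $\tau_j=2^j\tau_0$, where
$0<\tau_0\le\min_{x\ne y}w(x,y)$ and $\tau_L\ge2^pR$. Then $\target$ is one of
the output partitions.
\end{theorem}

\begin{proof}
Let $r=R^{1/p}$ and $D=(2r)^p$. By the triangle inequality, $\rho(x,y)\le2r$
for points of the same target cluster, and
$\rho(x,y)\ge(\delta^{1/p}-2)r\ge2^{1/p}\cdot2r$ for points of different ones.
Thus
\begin{equation}\label{eq:gap}
w\le D\ \text{ within a target cluster},\qquad
w\ge2D\ \text{ across target clusters},
\end{equation}
and the same bounds hold for averages of such values.

Let $j\ge0$ be least with $2^j\tau_0\ge2D$; then $j\le L+1$. Let $\clustering$
be the partition reached once $\tau_0,\dots,\tau_{j-1}$ are exhausted (the
singletons if $j=0$).

\emph{Each cluster of $\clustering$ lies in one target cluster.} Otherwise the
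first round to violate this drew an edge between subsets of different target
clusters. That edge has linkage at least $2D$, but every threshold used so far
is less than $2D$.

\emph{No two clusters of $\clustering$ lie in the same target cluster.} Any two
have linkage greater than $2^{j-1}\tau_0\ge D$, by \eqref{eq:stop} if $j\ge1$
and by the choice of $\tau_0$ if $j=0$. Two subsets of one target cluster have
linkage at most $D$.

Therefore $\clustering=\target$.
\end{proof}

\paragraph{The Hypotheses.}
Theorem~\ref{thm:main} contains both cases of the theorem of \cite{scc}. The
statement there leaves $L$ unspecified, but a schedule that stops before any
merge cannot recover a nontrivial target. Its proof, written for $p=2$, uses a
threshold of at least $4R$, which is exactly our condition on $\tau_L$. A run
that ends with one cluster is also covered, since extending its schedule adds
no partitions. That proof further assumes $\tau_0<R$, which does not follow
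from the stated hypotheses. We do not need this assumption. It may replace our
upper bound on $\tau_0$, because it forces $j\ge1$.

\paragraph{What Is Simpler.}
We take powers after applying the triangle inequality, and we apply it to
points. This removes both relaxed triangle inequalities, the calculations with
double sums over sub-clusters, and the need to repeat the argument for metrics.
It also accounts for the better constant. We stop at the first threshold that
passes a single bound, so there is no need to show that the schedule enters a
window or to examine the window's endpoints. What we retain from \cite{scc} is
the comparison of within-cluster and cross-cluster linkages, together with the
induction showing that clusters stay inside target clusters. The latter is the
first italicized claim above.

\medskip
The shorter argument loses nothing in the constants.

\begin{proposition}\label{prop:sharp}
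For each $p\in\{1,2\}$ and $0<\delta<\gamma_p$, there is a $\delta$-separable
set of three points on the line, and a schedule satisfying the conditions of
Theorem~\ref{thm:main}, for which SCC does not output the target.
\end{proposition}

The example is in \S\ref{app:sharp}. One threshold merges nothing, and the next
merges everything.

\subsection{Relation to Nonparametric Clustering}\label{sec:dp}

In this subsection $\rho$ is Euclidean.

\begin{definition}[DP-Means \cite{kj}]
For a penalty $\lambda>0$, the cost of a flat clustering $\clustering$ is
\[
\mathrm{DP}_\lambda(\clustering)=\lambda|\clustering|
+\sum_{C\in\clustering}\min_c\sum_{x\in C}\|x-c\|^2 .
\]
\end{definition}

In \cite[\S3.2]{scc}, recovery is used to assert that the output of SCC
contains a two-approximation for this objective. The statement does not specify
$\lambda$, and its proof takes $\lambda=(\delta-2)R$. If the claim is read as
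holding for \emph{some} $\lambda$, it is immediate: the singletons are optimal
for all sufficiently small $\lambda$. At the penalty used in the proof it is
false, even if clusters may be drawn from different rounds.

\begin{proposition}\label{prop:counter}
Fix $p\in\{1,2\}$ and $\delta\ge\gamma_p$. There are instances with $2n$ points
on the line, satisfying the hypotheses of Theorem~\ref{thm:main}, with the
following property. For $\lambda=(\delta-2)R$, every partition made of clusters
produced by SCC costs $\Omega(n^{p/3})$ times the optimum.
\end{proposition}

The proof is in \S\ref{app:counter}. A large target cluster can be worth
splitting, and SCC can form it in one round without visiting any useful split.
The argument of \cite[Appendix A.3]{scc} misses this because it checks its dual
constraints only at the $k$ target centers, although every data point is a
facility in its linear program.

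The guarantee does hold when the penalty is matched to the clusters. For
$k\ge2$, let $m=\min_a|C_a|$, and let $\Delta$ be the least squared distance
between points of different target clusters. Let $W$ be the total squared
distance from the points to the means of their target clusters.

\begin{theorem}\label{thm:dp}
Suppose that the hypotheses of Theorem~\ref{thm:main} hold, that $k\ge2$, and
that
\[
W/k\le\lambda\le m\Delta-W/k .
\]
Then SCC outputs a partition whose DP-Means cost is at most twice the optimum.
\end{theorem}

The proof, in \S\ref{app:dp}, counts the cost of using fewer than $k$ clusters.
With $r=R^{1/p}$ we have $W\le Nr^2$, and \eqref{eq:gap} gives
$\Delta\ge8r^2$. The range of penalties is therefore nonempty whenever the
average cluster size $N/k$ is at most $4m$.

\section{Related Work}

The algorithm and the recovery theorem are due to Monath et al.\ \cite{scc},
who take the separation condition from Kushagra, Samadi and Ben-David
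\cite{ksb}. Theirs is the only earlier proof of the theorem that we have seen,
and it is the basis of our comparison. SCC is closely related to Affinity
clustering \cite{affinity}, which merges nearest neighbors without thresholds.
Recovery guarantees for a nearest-neighbor method with overlapping clusters
appear in \cite{llama}.

Proving that a linkage algorithm never makes a first mistake is a standard
technique. Balcan, Blum and Vempala \cite{bbv} analyze linkage algorithms in
this way under strict separation and under weaker stability conditions. Little,
Xie and Sun \cite{lxs} pass from a pointwise gap to recovery by single,
complete and average linkage, as we do after \eqref{eq:gap}. For HAC any strict
gap suffices, because only a closest pair is merged. SCC needs a larger gap to
absorb the doubling of its threshold.

Exhausting one geometric scale before starting the next is also a known device.
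It underlies the parallel approximate HAC algorithm of Dhulipala et al.\
\cite{parhac}, whose routine for contracting a layer ends with the analogue of
\eqref{eq:stop} for similarities. Our proof combines these familiar ideas.

\section{Conclusion}

Exact recovery by SCC follows from a factor-two gap between pairwise
dissimilarities and from the rule that each threshold is exhausted before it is
doubled. One argument covers metrics and squared distances and gives the
optimal constant for each. Recovery alone does not give a DP-Means
approximation at every penalty, but a direct count gives one on an explicit
range.

\begin{thebibliography}{9}

\bibitem{bbv}
M.-F. Balcan, A. Blum, and S. Vempala.
A discriminative framework for clustering via similarity functions.
\emph{STOC}, 2008.

\bibitem{affinity}
M. Bateni, S. Behnezhad, M. Derakhshan, M. Hajiaghayi, R. Kiveris,
S. Lattanzi, and V. Mirrokni.
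Affinity clustering: Hierarchical clustering at scale.
\emph{NeurIPS}, 2017.

\bibitem{parhac}
L. Dhulipala, D. Eisenstat, J. {\L}\k{a}cki, V. Mirrokni, and J. Shi.
Hierarchical agglomerative graph clustering in poly-logarithmic depth.
arXiv:2206.11654, 2022.

\bibitem{kj}
B. Kulis and M. I. Jordan.
Revisiting k-means: New algorithms via Bayesian nonparametrics.
\emph{ICML}, 2012.

\bibitem{ksb}
S. Kushagra, S. Samadi, and S. Ben-David.
Finding meaningful cluster structure amidst background noise.
\emph{ALT}, 2016.

\bibitem{lxs}
A. Little, Y. Xie, and Q. Sun.
Exact cluster recovery via classical multidimensional scaling.
arXiv:1812.11954.

\bibitem{scc}
N. Monath, A. Dubey, G. Guruganesh, M. Zaheer, A. Ahmed, A. McCallum,
G. Mergen, M. Najork, M. Terzihan, B. Tjanaka, Y. Wang, and Y. Wu.
Scalable hierarchical agglomerative clustering.
\emph{KDD}, 2021. arXiv:2010.11821.

\bibitem{llama}
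N. Monath, M. Zaheer, K. A. Dubey, A. Ahmed, and A. McCallum.
DAG-structured clustering by nearest neighbors.
\emph{AISTATS}, 2021.

\end{thebibliography}

\appendix
\section{Proofs}

The proof of Theorem~\ref{thm:main} uses nothing from this appendix.

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Since $\delta<\gamma_p$, we can choose $t$ with $2\le t<2\cdot2^{1/p}$ and
$(t+2)^p\ge\delta$. Take the target clusters $\{-1,1\}$ and $\{1+t\}$, with
centers $0$ and $2+t$. (Assumption~\ref{asm:sep} does not require the centers
to be data points or means.) Then $R=1$ and the data are $\delta$-separable.

Let $\tau_0=t^p/2$ and $L\ge1$. The least dissimilarity is $2^p$, and
$\tau_0<2^p\le t^p=\tau_1$. So the schedule satisfies the conditions of
Theorem~\ref{thm:main}, and nothing merges at $\tau_0$. At $\tau_1$ both outer
points draw an edge to the middle point. The only output partitions are
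therefore the singletons and $\{X\}$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Here and in \S\ref{app:dp} we use the variance identity: for points
$x_1,\dots,x_s$ with mean $\bar x$, and any $c$,
\begin{equation}\label{eq:var}
\sum_i\|x_i-c\|^2
=s\|\bar x-c\|^2+\frac1s\sum_{i<l}\|x_i-x_l\|^2 .
\end{equation}

Let $n\ge2$, and let $A=\{a_1<\dots<a_n\}$ have consecutive gaps that strictly
increase and lie in $(1,\sqrt2)$. Put $r=(a_n-a_1)/2$ and
$B=A+\delta^{1/p}r$. With the midpoints of their ranges as centers, $\{A,B\}$
is a $\delta$-separable clustering of $X=A\cup B$, with $R=r^p$. Since
$r=\Theta(n)$, we have $\lambda=\Theta(n^p)$. The distance between $A$ and $B$
is $(\delta^{1/p}-2)r\ge2\sqrt2\,r>\sqrt2$.

Take $\tau_0=1$ and any $L$ with $\tau_L\ge2^pR$. Nothing merges at $\tau_0$.
At $\tau_1=2$, the first point of each target cluster draws an edge to its
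right neighbor, and every other point draws an edge to its left neighbor. So
$A$ and $B$ form in one round, and SCC produces no clusters other than
singletons, $A$, $B$ and possibly $X$.

A partition made of these clusters either splits $A$ into singletons or keeps
$A$ inside one cluster. In the first case it costs at least $n\lambda$. In the
second, by \eqref{eq:var}, it costs at least
$\frac1n\sum_{i<l}(l-i)^2=(n^3-n)/12$. Since $\lambda=O(n^2)$, both bounds are
$\Omega(n\lambda)$.

For comparison, let $s=\lceil\lambda^{1/3}\rceil$, which is at most $n$ for
large $n$. Cut each of $A$ and $B$ into $\lceil n/s\rceil$ runs of at most $s$
consecutive points. Each point is within $\sqrt2\,s$ of the mean of its run, so
this partition costs at most
\[
4ns^2+2\lceil n/s\rceil\lambda=O(n\lambda^{2/3}).
\]
The ratio is $\Omega(\lambda^{1/3})=\Omega(n^{p/3})$. \qed

\subsection{Proof of Theorem~\ref{thm:dp}}\label{app:dp}

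We claim that every partition costs at least $k\min\{\lambda,m\Delta/2\}$. This
is clear if it has at least $k$ clusters, so suppose it has $q<k$.

Choose $m$ disjoint sets, each containing one point from every target cluster,
and let $T$ be one of them. If a cluster of the partition contains $s\ge1$
points of $T$, then by \eqref{eq:var} those points pay at least
$\frac1s\binom s2\Delta=(s-1)\Delta/2$. At most $q$ clusters meet $T$, so the
points of $T$ pay at least $(k-q)\Delta/2$ in total. Summing over the $m$ sets,
the partition costs at least $q\lambda+(k-q)m\Delta/2$, which proves the claim.

By the assumption on $\lambda$,
\[
\mathrm{DP}_\lambda(\target)=k(\lambda+W/k)\le k\min\{2\lambda,m\Delta\},
\]
which is at most twice the optimum. By Theorem~\ref{thm:main}, SCC outputs
$\target$. \qed

\end{document}
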